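# Semi-discrete Gromov-Wasserstein Distances: Optimal Dependence on the Number of Atoms and the Extent of Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Rioux, Goldfeld and Kato bounded the error of the empirical squared Gromov-Wasserstein (GW) distance by $O(\sqrt{(N+d_0d_1)/n})$, where $n$ is the sample size, $d_0,d_1$ are the dimensions, and one marginal has $N$ atoms. We study how far this can be improved for measures on unit balls. First, the error is $O(\sqrt{N/n}/\log N)$ in all dimensions. This order is attained when $N$ is large, $n\ge N$, and both dimensions exceed a multiple of $\log N$. Second, we bound the *downward* bias, which is never positive for classical optimal transport. With $m=\min(d_0d_1,n^{1/3})$, its worst case is $\sqrt{m/n}$ up to powers of $\log n$, provided $m$ is large and both dimensions exceed a multiple of $\log m$. Both lower bounds hold for pairs, depending on $n$, that satisfy all hypotheses of the semi-discrete limit theorem. Over compact metric spaces of diameter at most one, the worst downward bias is $n^{-1/4}$ up to logarithms.

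## 1 Introduction

The Gromov-Wasserstein (GW) distance [11] compares two metric measure (mm) spaces $(\mathcal X,\mathsf d_{\mathcal X},\mu_0)$ and $(\mathcal Y,\mathsf d_{\mathcal Y},\mu_1)$ through the coupling that distorts their distances least. Its quadratic version is

$$\mathsf D(\mu_0,\mu_1)^2=\min_{\pi\in\Pi(\mu_0,\mu_1)}\iint\big(\mathsf d_{\mathcal X}(x,x')^2-\mathsf d_{\mathcal Y}(y,y')^2\big)^2\,d\pi(x,y)\,d\pi(x',y').$$

Let $\hat{\mathsf D}_n$ be the distance between the empirical measures of two independent samples of size $n$. For measures on the unit balls of $\mathbb R^{d_0}$ and $\mathbb R^{d_1}$, with $\mu_1$ supported on $N$ points, Rioux, Goldfeld and Kato [13, Theorem 3] proved

$$\mathbb E|\hat{\mathsf D}_n^2-\mathsf D^2|\le C\sqrt{(N+d_0d_1)/n}.\tag{1}$$

The term $N$ is familiar from semi-discrete optimal transport (OT). The term $d_0d_1$ appears because GW also optimizes over a family of costs indexed by $d_0\times d_1$ matrices. The same optimization puts an infimum in their limit law.

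Optimizing the cost allows the estimator to overfit. We measure this by the *optimism*

$$\mathsf B_n=\mathsf D^2-\mathbb E\hat{\mathsf D}_n^2.$$

For OT with a fixed cost, the corresponding quantity is never positive. A small empirical OT cost therefore certifies a small population cost, up to $O(n^{-1/2})$, in every dimension.

This work examines both terms of (1). We show that its right side can be replaced by $C\sqrt{N/n}/\log N$, which is optimal for large $N$ when $n\ge N$ and $d_0\wedge d_1\ge 21\log N$. Once $N$ is unrestricted, $d_0d_1$ reappears in the optimism. Up to logarithms, and provided $d_0\wedge d_1\ge10\log(d_0d_1)$ and $d_0d_1$ is large, the worst optimism is $\sqrt{d_0d_1/n}$ until it saturates at $n^{-1/3}$. On general compact mm spaces it reaches $n^{-1/4}$, again up to logarithms. All lower bounds concern the empirical estimator and are not minimax bounds.

**Literature review.** The rate $\sqrt{N/n}$ for semi-discrete OT appears in [3, 5]. Zhang, Goldfeld, Mroueh and Sriperumbudur [18] found the variational form of $\mathsf D^2$ and its empirical rates in fixed dimension. Later work gives minimax lower bounds [6, 7], unbounded semi-discrete sources [6], and general exponents [9]. The constants in these GW results depend on the dimensions in an unspecified way.

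The closest earlier treatment of the downward error is in Kato and Wang [6], who bound it by discretizing the matrix variable. The first bound in Theorem 2 follows their idea. Limit laws with an infimum over costs appear in [4, 13, 14]. We know of no published lower bound on the optimism beyond the order $n^{-1/2}$. For Max-Cut, a related problem with two labels, the $n^{-1/4}$ sampling bound of [15] was recently improved [1]. Theorem 3 shows that the exponent $1/4$ cannot be improved for GW.

We borrow several tools. Proposition 1 is a one-sided form of the local duality reduction in [9]. The lower bound in Theorem 1 uses the GW–Procrustes comparison of [18] (see also [17]). The upper bounds on the optimism use Maurey's sampling argument [12] and sample compression [10]. Heavy atoms on the coordinate axes also appear in the examples of [9].

## 2 Notation and preliminaries

Unless $c$ denotes a cost, $c$ and $C$ are positive universal constants that may change between occurrences. "Large" means larger than a universal constant. We write $\|\cdot\|_1$ for the $\ell_1$ or total variation norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal N$ for covering numbers. A pair of marginals is $\mu=(\mu_0,\mu_1)$, its empirical version is $\hat\mu$, and $n\ge2$.

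We use two standard facts.

**(P1)** Suppose a statistic changes by at most $C/n$ when one observation changes. By McDiarmid's inequality, it deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. The maximum of $T$ such centered statistics has mean at most $C\sqrt{\log(2T)/n}$.

**(P2)** Let $W$ be the centered average of $n'\ge M$ i.i.d. variables bounded by $\beta$, with variance at least $c\beta^2/M$. Then $\mathbb EW^4\le C(\mathbb EW^2)^2$, so Hölder's inequality gives $\mathbb E|W|\ge c\beta/\sqrt{Mn'}$.

### 2.1 Optimal transport

Let $\mathsf{OT}_c(\mu)=\min_{\pi\in\Pi(\mu)}\int c\,d\pi$. The expectation of a coupling of $\hat\mu$ is a coupling of $\mu$, so

$$\mathbb E\,\mathsf{OT}_c(\hat\mu)\ge\mathsf{OT}_c(\mu).\tag{2}$$

If $\mu_1$ is supported in $\{y_1,\dots,y_N\}$, duality gives

$$\mathsf{OT}_c(\mu)=\max_{z\in\mathbb R^N}\Big\{\int\min_i\big(c(\cdot,y_i)-z_i\big)\,d\mu_0+\sum_iz_i\mu_1(\{y_i\})\Big\}.\tag{3}$$

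### 2.2 Gromov-Wasserstein distance

For a bounded, continuous, symmetric kernel $\omega$ on $\mathcal X\times\mathcal Y$, put $V_\omega(\mu)=\min_{\pi\in\Pi(\mu)}\iint\omega\,d\pi\,d\pi$. Gluing couplings shows that $V_\omega$ is $C\|\omega\|_\infty$-Lipschitz in total variation. In particular, (P1) applies to $\hat{\mathsf D}_n^2$.

**Proposition 1** (Reduction to a family of costs). *Let $\mathcal X,\mathcal Y$ be compact, and let $\mathcal C$ consist of the costs $\int\omega(\cdot,z)\,d\varpi(z)$, where $\varpi$ is a probability measure. For any pairs $\mu,\mu'$,*
$$V_\omega(\mu)-V_\omega(\mu')\le2\sup_{c\in\mathcal C}\{\mathsf{OT}_c(\mu)-\mathsf{OT}_c(\mu')\}.$$

Call a pair on the unit balls *regular* if $\mu_0$ has a continuous positive density on the closed ball, and $\mu_1$ is finitely supported with atoms at pairwise distinct distances from its mean. Regular pairs satisfy all hypotheses of Theorems 2–5 in [13].

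## 3 Structural properties

We construct pairs with exponentially many optimal or nearly optimal couplings, whose costs respond differently to sampling noise. Fix a large power of two $M$, and set

$$k=3\log_2M,\qquad\theta=k^{-17},\qquad\rho=1/(64k^2).$$

Let $L$ be a multiple of $3$ with $\sqrt M\le L\le M^2-2$.

**Sites.** Identify $[M]$ with $\{\pm1\}^{k/3}$. Let $g(0),\dots,g(M^2-1)$ be the reflected Gray code, which enumerates $\{\pm1\}^{2k/3}$. Its coordinate $t\ge0$ flips between $l-1$ and $l$ exactly when $l$ is an odd multiple of $2^t$. For $j\in[M]$ and $0\le l\le L+1$, the *site* $(j,l)$ has label $(j,g(l))\in\{\pm1\}^k$.

The *comb* is a tree on the sites with $l\le L$. Its *spine* is a spanning tree of depth $k/3$ in the hypercube $\{(j,0)\}$. Its $j$-th *tooth* is the path $(j,0),\dots,(j,L)$. Adjacent labels differ in one coordinate.

**Atoms.** Each target atom $y$ has a site and a sign $b(y)$.

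- Each site $(j,l)$ of the comb carries one atom, with $b=0,1,-1$ for $l\equiv0,1,2\pmod3$ respectively.
- Each site $(j,L+1)$ carries two *switch* atoms, with $b=\pm1$.

Each source atom $x$ has a sign $a(x)$.

- Each edge of the comb carries a *link*, labeled by the midpoint of its endpoint labels. Spine links have $a=0$. The link from $(j,l-1)$ to $(j,l)$ has $a=-1$ if $l\equiv2\pmod 3$, and $a=1$ otherwise.
- Each site $(j,L)$ carries a *reservoir*, with $a=0$.
- Each site $(j,L+1)$ carries two *switch* atoms, with $a=\pm1$.

Atoms at a site inherit its label. Let $u(x),v(y)\in\mathbb R^k$ be the labels normalized to unit length. Call $(x,y)$ *admissible* if $u_t(x)v_t(y)\ge0$ for all $t$. Equivalently, $y$ lies at the site of $x$, or at an endpoint if $x$ is a link. Atoms other than switch atoms are *tree atoms*.

**Masses.** Define a probability measure $\gamma_T$ on the admissible pairs of tree atoms. Each pair involving a tooth link has mass $\theta/(2ML)$, and each pair involving a reservoir has mass $1/(2M)$. The spine pairs share the remaining mass $1/2-\theta$ equally. Let $\lambda_0,\lambda_1$ be the marginals of $\gamma_T$.

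For $s\in\{\pm1\}^M$, let $\sigma_s$ be uniform on the $2M$ admissible switch pairs with $ab=s_j$ at switch $j$. The marginals $\nu=(\nu_0,\nu_1)$ of

$$\gamma_s=(1-\theta)\gamma_T+\theta\sigma_s$$

do not depend on $s$.

**Anchors.** Add $k$ points $t\in[k]$ to each space, and put

$$\mu_i=\sum_{t=1}^k\alpha_t\delta_t+\tfrac12\nu_i,\qquad\alpha_t=\frac{k+t}{k(3k+1)}.\tag{4}$$

Given a symmetric kernel $\kappa_0$ on the source atoms with $|\kappa_0|\le2$, define the symmetric kernel

$$K_0(t,t')=\mathbb 1_{t=t'},\qquad K_0(x,t)=\rho u_t(x),\qquad K_0(x,x')=1-2\rho^2+\rho^2\kappa_0(x,x').$$

Define $K_1$ from $v$ and $\kappa_1$ in the same way. Put $\Delta=V_{(K_0-K_1)^2}$ and

$$q(\gamma)=\iint\kappa_0\kappa_1\,d\gamma\,d\gamma,\qquad w(x,y)=4\sum_{t:\,u_tv_t<0}\alpha_t|u_tv_t|,$$

$$J(\nu)=\max_{\gamma\in\Pi(\nu)}\Big\{q(\gamma)-2\rho^{-2}\int w\,d\gamma\Big\}.$$

The penalty $2\rho^{-2}w$ vanishes on admissible pairs and exceeds $k^2$ on all others.

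**Proposition 2** (Anchoring). *Let $\nu'$ be any pair of probability measures on the source and target atoms, and define $\mu'$ from it by (4). Then*
$$\Delta(\mu')=E(\nu')-\tfrac12\rho^4J(\nu'),$$
*where*
$$E(\nu')=\rho^2\int\sum_t\alpha_t(|u_t|-k^{-1/2})^2\,d\nu_0'+\tfrac14\rho^4\sum_{i=0}^1\iint\kappa_i^2\,d\nu_i'\,d\nu_i'.$$

We use two choices of kernels. Write $j(x)$ and $j(y)$ for the tooth or switch of an atom. These indices matter only when the sign is nonzero.

*The Euclidean comb.* Take $L=3M/\theta$ and an injection $(\iota_0,\iota_1):[M]\to[r_0]\times[r_1]$. Let $\kappa_0,\kappa_1$ be the inner-product kernels of

$$\xi(x)=(u,\,1-|a|,\,a\,e_{\iota_0(j(x))}),\qquad\eta(y)=(v,\,1-|b|,\,b\,e_{\iota_1(j(y))}).$$

Place $x$ at $(\sqrt{1-2\rho^2},\rho\xi(x))$, and place anchor $t$ at the unit vector of the $t$-th label coordinate. Do the same for the target. All points lie on the unit spheres of $\mathbb R^{k+2+r_i}$, and their inner products are $K_i$. Hence $\mathsf D^2=4\Delta$.

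*The Hadamard comb.* Take $L=3\lceil\sqrt M/\theta\rceil$ and a symmetric $M\times M$ Hadamard matrix $H$. Put $\kappa_1(y,y')=b(y)b(y')$. Put $\kappa_0(x,x')=a(x)a(x')H_{j(x)j(x')}$ if one argument is a switch atom and the other a tooth link, and $\kappa_0=0$ otherwise.

**Proposition 3** (Population values). *Let $M$ be large.*

1. *For the Euclidean comb, each of the $2^M$ couplings $\gamma_s$ attains $J(\nu)$.*
2. *For the Hadamard comb, $J(\nu)\le C\theta^2/(k^2\sqrt M)$.*

**Remark 1** (Where the exponents come from). The following heuristic ignores logarithms. Sampling leaves an imbalance of size $(Mn)^{-1/2}$ at each reservoir, and this imbalance must cross the $L$ links of its tooth. The switches change the cost of each crossing by about $1/L$. Choosing $s$ after seeing the data therefore gains $\sqrt{M/n}$. The links can carry the imbalance when $n\gtrsim ML^2$. Taking $L\approx M$ gives $n^{-1/3}$, and taking $L\approx\sqrt M$ gives $n^{-1/4}$.

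## 4 Statistical properties

### 4.1 Sample complexity

We begin with the two-sided error.

**Theorem 1** (Dependence on the number of atoms).

1. *If $\mu_0,\mu_1$ are supported in Euclidean unit balls of any dimensions, and $\mu_1$ is supported on at most $N\ge2$ points, then*
$$\mathbb E|\hat{\mathsf D}_n^2-\mathsf D^2|\le\frac C{\log N}\sqrt{\frac Nn}.$$
2. *If $N$ is large, $n\ge N$ and $d_0\wedge d_1\ge21\log N$, then some regular pair with $N$ target atoms satisfies*
$$\mathbb E\hat{\mathsf D}_n^2-\mathsf D^2\ge\frac c{\log N}\sqrt{\frac Nn}.$$

The proof is in Appendix A.4. The logarithm is gained because the relevant cost matrices have bounded nuclear norm. The error in part 2 is an overestimate. Underestimates obey bounds that do not involve $N$.

**Theorem 2** (Euclidean optimism).

1. *For all measures on the unit balls of $\mathbb R^{d_0}$ and $\mathbb R^{d_1}$,*
$$\mathsf B_n\le C\min\Big\{\Big(\frac{d_0d_1\log n}n\Big)^{1/2},\Big(\frac{\log n}n\Big)^{1/3}\Big\}.$$
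*The second bound also holds in separable Hilbert spaces.*
2. *Let $m$ be large, $d_0d_1\ge m$ and $d_0\wedge d_1\ge10\log m$. There is a finitely supported pair on the unit spheres, with at most $m^2$ target atoms, such that*
$$\mathsf B_n\ge\beta_m\,n^{-1/2}\quad\text{for all }n\ge m^3,\qquad\text{where }\beta_m=\frac{c\sqrt m}{(\log m)^{20}}.$$
*For each such $n$, a regular pair with the same number of target atoms satisfies this bound too.*

Taking $m=d_0d_1\wedge n^{1/3}$ shows that the two parts match up to powers of $\log n$ whenever part 2 applies. We have not optimized these powers. The proof is in Appendix A.5.

Without Euclidean structure, the exponent changes.

**Theorem 3** (General mm spaces). *For compact mm spaces of diameter at most one, $\mathsf B_n\le Cn^{-1/4}\sqrt{\log n}$. For every large $n$, some pair of finite such spaces satisfies $\mathsf B_n\ge cn^{-1/4}(\log n)^{-26}$.*

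### 4.2 Limit distribution theory

Put $Z_n=\sqrt n(\hat{\mathsf D}_n^2-\mathsf D^2)$. For a regular pair, Theorems 4 and 5 of [13] provide a family $\mathcal G$ of pairs of continuous functions with two properties. The derivative of $\mathsf D^2$ in a direction $(h_0,h_1)$ is $\inf_{\mathcal G}(\int g_0\,dh_0+\int g_1\,dh_1)$. Also, $Z_n$ converges in law to $\inf_{\mathcal G}(G_{\mu_0}(g_0)+G_{\mu_1}(g_1))$, where the $G_{\mu_i}$ are independent Brownian bridges. For finitely supported pairs, $Z_n$ converges in law by [14, Theorem 3].

For OT with a cost bounded by one, (2) and (P1) give the analogue of $Z_n$ a universal sub-Gaussian lower tail. The next result shows that GW has no such bound.

**Theorem 4** (Lower tails). *In parts 1 and 2, let $m,d_0,d_1$ be as in Theorem 2(2).*

1. *For the finitely supported pair there, the limit law of $Z_n$ has mean at most $-\beta_m$.*
2. *For each $n\ge m^3$, there is a regular pair whose limit law is centered normal (possibly degenerate), but for which $\mathbb P(Z_n\le-\beta_m/4)\ge1-2e^{-c\beta_m^2}$.*
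3. *There is a single pair of countably supported measures on the unit sphere of $\ell^2$ with $\mathsf B_n\ge n^{-1/3}(\log n)^{-21}$ for infinitely many $n$. Along these $n$, $Z_n\to-\infty$ in probability.*

## 5 Conclusion

The optimal dimension-free form of (1) has order $\sqrt{N/n}/\log N$ for $n\ge N$ and large $N$. The term $d_0d_1$ can be deleted there, but it governs the optimism when $N$ is unrestricted and neither dimension is too small. The dimension-free optimism has exponent $1/3$ on Euclidean balls and $1/4$ on compact mm spaces.

We have not determined the Euclidean optimism as a function of $N$ alone. For $n\ge N^{3/2}$, Theorems 1 and 2 place its worst case between $N^{1/4}/\sqrt n$ and $N^{1/2}/\sqrt n$, up to logarithms.

## A Proof of main results

### A.1 Proof of Proposition 1

Let $\pi'$ attain $V_\omega(\mu')$. For $\pi\in\Pi(\mu)$, put $c_\pi=\frac12\int\omega(\cdot,z)\,d(\pi+\pi')(z)\in\mathcal C$. Send $\pi$ to the set of optimal plans for $\mathsf{OT}_{c_\pi}(\mu)$. This correspondence has nonempty convex values and a closed graph on the compact convex set $\Pi(\mu)$. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $\pi$. Symmetry of $\omega$ gives

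$$V_\omega(\mu)-V_\omega(\mu')\le2\int c_\pi\,d(\pi-\pi')\le2\{\mathsf{OT}_{c_\pi}(\mu)-\mathsf{OT}_{c_\pi}(\mu')\}.\qquad\square$$

### A.2 Proof of Proposition 2

Give anchor $t$ the type $t$ and all other points the type $0$, with $\alpha_0=1/2$. Minimizing the distortion amounts to maximizing $\iint K_0K_1$. We have $|K_i|\le1$, and $K_i$ is within $\rho$ of the indicator of equal types. So $K_0K_1$ is within $2\rho$ of the product of these indicators.

Let $\pi$ put mass $P_{st}$ on the types $(s,t)$, and let $\varsigma=\sum_{s\ne t}P_{st}$. The product of indicators integrates to $\sum P_{st}^2$. Since $P_{st}\le\alpha_s\wedge\alpha_t$,

$$\sum_t\alpha_t^2-\sum_{s,t}P_{st}^2=\sum_{s,t}P_{st}\Big(\frac{\alpha_s+\alpha_t}2-P_{st}\Big)\ge\sum_{s,t}P_{st}\frac{|\alpha_s-\alpha_t|}2\ge\frac\varsigma{8k^2}.$$

Remove the off-diagonal mass and recouple it within each type. This changes $\pi\otimes\pi$ by at most $4\varsigma$ in norm. The indicator term gains at least $\varsigma/(8k^2)$, and the remainder loses at most $8\rho\varsigma=\varsigma/(8k^2)$.

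Hence some optimal coupling has the form $\sum_{t=1}^k\alpha_t\delta_{(t,t)}+\gamma/2$. Its distortion is

$$\rho^2\int\sum_t\alpha_t(u_t-v_t)^2\,d\gamma+\tfrac14\rho^4\iint(\kappa_0-\kappa_1)^2\,d\gamma\,d\gamma.$$

Expanding and using $|v_t|=k^{-1/2}$ gives the claim. $\square$

### A.3 Proof of Proposition 3

Let $S_j(\gamma)$ be the integral of $a(x)b(y)$ over the pairs in which $x$ belongs to switch $j$. Let $F_j(\gamma)$ be the same integral over the pairs in which $x$ is a link of tooth $j$. For $\gamma\in\Pi(\nu)$, we have $|S_j|,|F_j|\le\theta/M$.

Write $a_l,b_l$ for the signs along a tooth. Over one period, $a_l(b_l+b_{l-1})$ takes the values $1,0,-1$, and $a_l(b_l-b_{l-1})$ takes the values $1,2,1$. In particular,

$$F(\gamma_s)=0,\qquad S(\gamma_s)=\theta s/M.$$

Define $p_1^j(j,l)=\sum_{l'=1}^la_{l'}(b_{l'}-b_{l'-1})$ for $l\le L$, and $p_1^j=0$ on the other target atoms. For a link or the reservoir $x$ of tooth $j$, put $p_0^j(x)=a(x)b(y)-p_1^j(y)$, where $y$ is an admissible partner. The value does not depend on the choice of $y$. Put $p_0^j=0$ elsewhere.

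Then $|p_i^j|\le2L$, the supports for different $j$ are disjoint, and $p_0^j=-4L/3$ at reservoir $j$. On all admissible pairs,

$$p_0^j(x)+p_1^j(y)=a(x)b(y)\,\mathbb 1\{x\text{ is a link of tooth }j\}.\tag{5}$$

The left side integrates to zero under $\gamma_s$, and hence under every $\gamma\in\Pi(\nu)$. If $\gamma$ gives mass $\tau$ to inadmissible pairs, it follows that

$$\|F(\gamma)\|_1\le5L\tau.\tag{6}$$

*Euclidean comb.* Here $q(\gamma)=\|\int\xi\eta^\intercal d\gamma\|_F^2$. Split $\xi\eta^\intercal$ into its last $r_0\times r_1$ block and the remainder $R(x,y)$.

By Lemma 3 in Appendix B, $R=\Omega_0(x)+\Omega_1(y)$ on admissible pairs, with $\|\Omega_i\|_F\le Ck$. Therefore $\int R\,d\gamma$ is within $Ck\tau$ of

$$R^\circ=\int\Omega_0\,d\nu_0+\int\Omega_1\,d\nu_1=\int R\,d\gamma_s.$$

Both matrices have norm at most $2$.

The integral of the last block is within $2\tau$ of $\sum_j(S_j+F_j)e_{\iota_0(j)}e_{\iota_1(j)}^\intercal$, whose norm is $\|S+F\|_2$. By (6),

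$$\|S+F\|_2^2\le\frac{\theta^2}M+\frac{3\theta}M\|F\|_1\le\frac{\theta^2}M+45\tau.$$

Thus $q(\gamma)\le\|R^\circ\|_F^2+\theta^2/M+Ck\tau$. For large $M$, the penalty $k^2\tau$ absorbs the last term. Hence

$$J(\nu)=\|R^\circ\|_F^2+\theta^2/M=q(\gamma_s)\quad\text{for all }s.\tag{7}$$

*Hadamard comb.* Here $q=2S^\intercal HF$. We have $\|HS\|_2=\sqrt M\|S\|_2\le\theta$, and (6) gives $\|F\|_2^2\le5\theta L\tau/M$. Therefore

$$J(\nu)\le\sup_{\tau\ge0}\Big\{2\theta\sqrt{5\theta L\tau/M}-k^2\tau\Big\}=\frac{5\theta^3L}{Mk^2}\le\frac{C\theta^2}{k^2\sqrt M}.\qquad\square$$

### A.4 Proof of Theorem 1

On the unit ball, let

$$f(x)=\Big(\sqrt2x,\ \frac{1-\|x\|^2}{\sqrt2},\ \frac{1+\|x\|^2}{\sqrt2}\Big),\qquad\Lambda=\operatorname{diag}(-1,\dots,-1,1).$$

Then $\|f\|\le2$ and $\|x-x'\|^2=f(x)^\intercal\Lambda f(x')$. Moreover,

$$\mathsf D^2=\sum_{i=0}^1\iint\|x-x'\|^4\,d\mu_i\,d\mu_i-2\mathsf Q(\mu),\qquad\mathsf Q(\mu)=\max_\pi\iint\|x-x'\|^2\|y-y'\|^2\,d\pi\,d\pi.\tag{8}$$

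The empirical version of the first sum has bias $O(1/n)$ and mean absolute error $O(n^{-1/2})$.

**Upper bound.** In this part, put $u=f(x)/2$ and $v_i=f(y_i)/2$. Apply Proposition 1 in both directions to $\omega=-\|x-x'\|^2\|y-y'\|^2$. It then suffices to bound the OT error uniformly over the costs $u^\intercal Wv_i$, for $W\in\mathcal W=\{\|W\|_*\le1\}$. We may restrict $W$ to the span of the $v_i$, which has dimension at most $N$.

After a double $c$-transform and a shift, the vector in (3) belongs to

$$\mathcal Z=\{z:\ z_1=0\text{ and, for some }W\in\mathcal W,\ |z_i-z_{i'}|\le\|W(v_i-v_{i'})\|\text{ for all }i,i'\}.$$

Let $u_1,\dots,u_n$ be the sampled features, and put $|W|_n^2=n^{-1}\sum_l\max_i(u_l^\intercal Wv_i)^2$. The map $(W,z)\mapsto\min_i(u^\intercal Wv_i-z_i)$ is $1$-Lipschitz from $|W|_n+\|z\|_\infty$ to the empirical $L^2$ norm. Symmetrization and the chaining facts recalled in Appendix B give

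$$\mathbb E|\hat{\mathsf D}_n^2-\mathsf D^2|\le\frac C{\sqrt n}\Big(1+\mathbb E\gamma_2(\mathcal W,|\cdot|_n)+\gamma_2(\mathcal Z,\|\cdot\|_\infty)\Big).\tag{9}$$

*The matrices.* Let $\hat\Sigma=n^{-1}\sum_lu_lu_l^\intercal$. Let $P$ project onto its top $N$ eigenvectors, or onto all of them if there are fewer.

The set $P\mathcal W$ lies in a Frobenius unit ball of dimension at most $N^2$. A standard Gaussian matrix $G$ satisfies $\mathbb E|G|_n\le C\sqrt{\log N}$. The volume bound and the dual Sudakov inequality give

$$\log\mathcal N(P\mathcal W,|\cdot|_n,\varepsilon)\le C\min\{N^2\log(3/\varepsilon),\ \varepsilon^{-2}\log N\}.$$

Splitting Dudley's integral at $1/N$ yields $\gamma_2(P\mathcal W)\le C(\log N)^{3/2}$.

Next let $T=\hat\Sigma^{1/2}(I-P)$. Then $\|T\|_F\le1$, $\|T\|_{\rm op}\le N^{-1/2}$, and $|(I-P)W|_n\le\|TW\|_F$. The majorizing measure theorem and Chevet's inequality give

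$$\gamma_2((I-P)\mathcal W)\le C\,\mathbb E\|TG\|_{\rm op}\le C(\|T\|_F+\sqrt N\|T\|_{\rm op})\le C.$$

Thus $\gamma_2(\mathcal W)\le C(\log N)^{3/2}$.

*The vectors.* Since $\mathcal Z\subset[-2,2]^N$, we may assume that $N$ is large. Fix $\varepsilon\le1$ and $r=\lceil1/\varepsilon\rceil$. For $z\in\mathcal Z$, let $\sigma_j$ and $w_j$ be the decreasing singular values and the right singular vectors of an associated $W$. Put $P_i=(\sigma_j\langle w_j,v_i\rangle)_{j\le r}$. Since $\sigma_{r+1}\le\varepsilon$,

$$|z_i-z_{i'}|\le\|P_i-P_{i'}\|+2\varepsilon.$$

The $P_i$ lie in an ellipsoid with semi-axes $\sigma_j$. By comparing volumes, an $\varepsilon$-separated subset of it has at most $\prod_{j\le r}2(1+2\sigma_j/\varepsilon)\le e^{C/\varepsilon}$ points.

Cover each $w_j$ in the seminorm $\max_i|\langle\cdot,v_i\rangle|$ using dual Sudakov, and cover $(\sigma_j)_{j\le r}$ in $\ell_2$. This shows that the set of all arrays $(P_i)_{i\le N}$ contains an $\varepsilon$-net, for the norm $\max_i\|P_i\|$, of log-cardinality at most $C\varepsilon^{-3}\log N$.

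For each array in the net, fix a maximal $\varepsilon$-separated set of indices. If $z$ is associated with a nearby array, each coordinate of $z$ is within $5\varepsilon$ of a designated coordinate in this set. Rounding these coordinates gives

$$\log\mathcal N(\mathcal Z,\|\cdot\|_\infty,6\varepsilon)\le C\varepsilon^{-3}\log N+e^{C/\varepsilon}.$$

Take $\varepsilon_0=C_1/\log N$ with $C_1$ a sufficiently large constant. The entropy at scale $\varepsilon_0$ is then at most $C\sqrt N$. At a scale $t<\varepsilon_0$, it is at most $C\sqrt N+N\log(3\varepsilon_0/t)$. Dudley's integral gives $\gamma_2(\mathcal Z)\le C(N^{1/4}+\varepsilon_0\sqrt N)$. Together with (9), this proves part 1.

**Lower bound.** In this part, let $k=\lceil20\log N\rceil$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^k$ at mutual distances greater than $1$ with

$$\Big\|N^{-1}\sum_iv_iv_i^\intercal-I/k\Big\|_F\le\frac1{4k}.$$

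Indeed, independent uniform vectors fail with probability at most $N^2e^{-k/8}+16k^2/N<1$.

Let both marginals be uniform on these points, so that $\mathsf D=0$. Write $\hat p,\hat q$ for the empirical weights. Outside an event of probability $16k^2/n$, the second-moment matrix $\Sigma_X$ of $\hat\mu_0$ is at least $I/(2k)$.

Take a coupling $(X,Y)$ of $\hat\mu$. Apply an orthogonal map to $Y$ so that $\mathbb EXY^\intercal$ is symmetric positive semidefinite. Let $\Sigma_\pm=\mathbb E(X\pm Y)(X\pm Y)^\intercal$, so that $\Sigma_+\succeq\Sigma_X$. For an independent copy $(X',Y')$,

$$4\,\mathbb E(\langle X,X'\rangle-\langle Y,Y'\rangle)^2=2\operatorname{tr}(\Sigma_+\Sigma_-)+2\|\Sigma_X-\Sigma_Y\|_F^2\ge k^{-1}\mathbb E\|X-Y\|^2.$$

Thus $\hat{\mathsf D}_n^2\ge k^{-1}\min_{O,\pi}\int\|x-Oy\|^2d\pi$, where $O$ is orthogonal.

Fix a $1/4$-net of the orthogonal group in operator norm, of size at most $e^{Ck^2}$. For $O'$ in the net, let $\phi(i)$ be the index with $\|v_i-O'v_{\phi(i)}\|\le1/2$, if one exists. By separation, $\phi$ is a partial injection. If $O$ is within $1/4$ of $O'$, then

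$$\int\|x-Oy\|^2d\pi\ge\frac1{16}U_{O'},\qquad U_{O'}=\sum_i(\hat p_i-\hat q_{\phi(i)})_+,$$

where $\hat q_{\phi(i)}=0$ if $\phi(i)$ is undefined.

Jensen's inequality and (P2) give $\mathbb EU_{O'}\ge\sum_i\mathbb E(\hat p_i-1/N)_+\ge c\sqrt{N/n}$. By (P1), taking the minimum over the net loses at most $Ck/\sqrt n$. Hence

$$\mathbb E\hat{\mathsf D}_n^2\ge\frac1{16k}\Big(c\sqrt{\frac Nn}-\frac{Ck}{\sqrt n}-\frac{16k^2}n\Big)\ge\frac ck\sqrt{\frac Nn}.$$

Lemma 2 in Appendix B transfers this bound to a regular pair. $\square$

### A.5 Proof of Theorem 2

**Upper bounds.** Divide the entries of $\int f(x)f(y)^\intercal d\pi$ into vectors $\Phi_+(\pi)$ and $\Phi_-(\pi)$, according to their signs in $\Lambda\otimes\Lambda$. The objective defining $\mathsf Q$ is $\|\Phi_+\|^2-\|\Phi_-\|^2$, and $\|\Phi_\pm\|\le4$. For $\|A\|\le4$, put

$$G_A(\mu)=\max_{\pi\in\Pi(\mu)}\{2\langle A,\Phi_+(\pi)\rangle-\|A\|^2-\|\Phi_-(\pi)\|^2\}\le\mathsf Q(\mu).$$

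The expression in braces is concave in $\pi$. Averaging empirical optimizers therefore gives $\mathbb EG_A(\hat\mu)\le G_A(\mu)$. Also, (P1) applies to $G_A(\hat\mu)$. If $\hat\pi$ attains $\mathsf Q(\hat\mu)$, then

$$\mathsf Q(\hat\mu)-\mathsf Q(\mu)\le\|A-\Phi_+(\hat\pi)\|^2+G_A(\hat\mu)-G_A(\mu).\tag{10}$$

Choose $A$ from an $n^{-1/2}$-net of the ball, which has dimension at most $9d_0d_1$. Then (8), (10) and (P1) give the first bound.

For the second bound, sample $r$ pairs from $\hat\pi$. This shows that some average of $r$ vectors $\Phi_+(\delta_{(X_i,Y_{i'})})$ is within $4/\sqrt r$ of $\Phi_+(\hat\pi)$. There are $n^{2r}$ lists $I$ of index pairs. Let $A_I$ be the average for the list $I$.

Replace the observations used by $I$ with fresh copies, obtaining $\hat\mu^I$. This changes $G_{A_I}$ by at most $Cr/n$, and $\hat\mu^I$ is independent of $A_I$. Therefore

$$\mathbb P\big(G_{A_I}(\hat\mu^I)-G_{A_I}(\mu)>t\big)\le2e^{-cnt^2}.$$

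A union bound and (10) yield

$$\mathsf B_n\le C\Big(\frac1r+\frac rn+\sqrt{\frac{r\log n}n}\Big).$$

Take $r=\lceil(n/\log n)^{1/3}\rceil$. This argument does not use finite dimensionality.

**Sampling a comb.** Let $\mu$ be as in (4). Let $n_i$ be the number of observations from $\mu_i$ that are tree atoms, and let $\hat\lambda_i$ be their empirical measure. Set $\hat\lambda_i=\lambda_i$ if $n_i=0$. Put $\tilde\nu_i=\nu_i+(1-\theta)(\hat\lambda_i-\lambda_i)$.

**Lemma 1.** *Let $M$ be large and $n\ge C_0ML^2\theta^{-2}\log n$, where $C_0$ is a large universal constant. Then*
$$\Delta(\mu)-\mathbb E\Delta(\hat\mu)\ge\tfrac12\rho^4\big(\mathbb EJ(\tilde\nu)-J(\nu)\big)-C\sqrt{\theta M/n}.\tag{11}$$
*Moreover, on an event $\mathcal E$ of probability at least $1-C/n$, the measures $\hat\lambda_0,\hat\lambda_1$ have a coupling $\hat\gamma_T$ supported on admissible pairs.*

*Proof.* Outside an event of probability $2e^{-cn}$, we have $n_0,n_1\ge n/4$.

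Define $\tilde\mu$ from $\tilde\nu$ by (4). Partition each space into the individual anchors, the individual switch atoms, and the set of all tree atoms. The measures $\hat\mu_i$ and $\tilde\mu_i$ differ only in the weights of these classes. Hence

$$\mathbb E\|\hat\mu_i-\tilde\mu_i\|_1\le\frac{\sqrt k+\sqrt{\theta M}+1}{\sqrt n}\le C\sqrt{\frac{\theta M}n}.$$

The functional $E$ is a sum of bounded linear and quadratic terms, so $|\mathbb EE(\tilde\nu)-E(\nu)|\le C/n$. Proposition 2 now gives (11).

The admissible pairs of tree atoms are the edges of a bipartite tree, which has at most $n$ edges. There is a unique signed measure on these edges with marginals $\hat\lambda_0,\hat\lambda_1$. Its mass on an edge is $\pm(\hat\lambda_0(U)-\hat\lambda_1(U))$, where $U$ is either component left by deleting that edge. The same formula with $\lambda_0,\lambda_1$ gives $\gamma_T$.

For a tooth or reservoir edge, choose $U$ inside the tooth. Then $\lambda_i(U)\le1/M$, and $\gamma_T$ gives the edge mass at least $\theta/(2ML)$. By Bernstein's inequality, its new mass is negative with probability at most $4e^{-cn\theta^2/(ML^2)}$.

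A spine edge has $\gamma_T$-mass at least $1/(8M)$, so Hoeffding's inequality gives the bound $4e^{-cn/M^2}$. Since $L^2\ge M$, a union bound completes the proof. $\square$

Define

$$\hat F_j=(1-\theta)\sum_{i=0}^1\int p_i^j\,d(\hat\lambda_i-\lambda_i),$$

so that $\|\hat F\|_1\le8L$ always. On $\mathcal E$, the measure $\hat\gamma_s=(1-\theta)\hat\gamma_T+\theta\sigma_s$ is a coupling of $\tilde\nu$ supported on admissible pairs. By (5), it satisfies $F(\hat\gamma_s)=\hat F$ and $S(\hat\gamma_s)=\theta s/M$. Off $\mathcal E$, we use the trivial bound $J(\tilde\nu)\ge-Ck^4$.

**Lower bound.** Use the Euclidean comb, with $n$ as in Lemma 1. Put $\hat R=\sum_i\int\Omega_i\,d\tilde\nu_i$, so that $\mathbb E\|\hat R-R^\circ\|_F\le Ck/\sqrt n$. Choose $s_j=\operatorname{sign}\hat F_j$. On $\mathcal E$, equation (7) gives

$$J(\tilde\nu)\ge\|\hat R\|_F^2+\|\theta s/M+\hat F\|_2^2\ge J(\nu)-4\|\hat R-R^\circ\|_F+\frac{2\theta}M\|\hat F\|_1.$$

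Under $\lambda_0$, the function $p_0^j$ equals $-4L/3$ with probability at least $1/(2M)$ and vanishes with probability at least $1/4$. Its variance is therefore at least $cL^2/M$. Condition on $n_0$, remove the target sample by Jensen's inequality, and apply (P2). This gives $\mathbb E|\hat F_j|\ge cL/\sqrt{Mn}$.

Since $\theta L=3M$, we obtain

$$\mathbb EJ(\tilde\nu)-J(\nu)\ge c\sqrt{M/n}-Ck/\sqrt n-Ck^4/n.$$

In (11), the factor $\sqrt\theta=k^{-17/2}$ is negligible compared with $\rho^4\asymp k^{-8}$. Thus, for large $M$,

$$\mathsf B_n\ge ck^{-8}\sqrt{M/n}\qquad\text{whenever }n\ge9C_0M^3k^{68}\log n.\tag{12}$$

Given a large $m$, let $M$ be the largest power of two not exceeding $m/(\log m)^{24}$, and put $r_i=\lfloor d_i/2\rfloor$. Then $r_0r_1\ge m/9\ge M$ and $k+2+r_i\le d_i$, so the comb fits in the given dimensions. Its target has $k+M(L+3)\le m^2$ atoms.

If $n\ge m^3$, then $n/\log n\ge M^3(\log m)^{71}/3$. So (12) applies and gives the stated bound. Lemma 2 gives the regular pairs after halving $c$. $\square$

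### A.6 Proof of Theorem 3

**Upper bound.** The distortion kernel $\omega$ takes values in $[0,1]$. First suppose that each space has at most $n^3$ points.

By Hoeffding's inequality and a union bound, each $c\in\mathcal C$ is uniformly within $C\sqrt{\log n/r}$ of an average of $r$ functions $\omega(\cdot,z)$. There are at most $n^{6r}$ such averages. Proposition 1, (2) and (P1) give

$$\mathsf B_n\le C\sqrt{\frac{\log n}r}+C\sqrt{\frac{r\log n}n}\le Cn^{-1/4}\sqrt{\log n}\qquad\text{for }r=\lceil\sqrt n\rceil.$$

For general spaces, put $e_n=\mathbb E\hat{\mathsf D}_n^2$. Draw $n^3$ observations from each marginal, and resample $n$ of each with replacement. With probability at least $1-1/n$, no index is repeated. Conditionally on this event, the resampled points are i.i.d. from the original marginals. The finite case therefore gives

$$e_{n^3}-e_n\le Cn^{-1/4}\sqrt{\log n}.$$

Sum this inequality along $n,n^3,n^9,\dots$. The claim follows because $e_n\to\mathsf D^2$, by weak convergence of the empirical measures.

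**Lower bound.** Use the Hadamard comb, with $M$ the largest power of two such that $M^2k^{70}\le n$. Then $n\asymp M^2k^{70}$ and $ML^2\theta^{-2}\log n\le CM^2k^{69}$. So Lemma 1 applies.

On $\mathcal E$, the choice $s=\operatorname{sign}(H\hat F)$ gives $J(\tilde\nu)\ge(2\theta/M)\|H\hat F\|_1$. For each $j$, the function $\sum_{j'}H_{jj'}p_0^{j'}$ is bounded by $2L$. It has modulus $4L/3$ on the reservoirs and vanishes on the spine links, so its variance is at least $cL^2$. As before, (P2) gives $\mathbb E|(H\hat F)_j|\ge cL/\sqrt n$.

The event $\mathcal E^c$ costs at most $C(\sqrt M+k^4)/n$. Hence $\mathbb EJ(\tilde\nu)\ge c\sqrt{M/n}$. On the other hand, Proposition 3 gives $J(\nu)\le Ck^{-1}\sqrt{M/n}$. By (11),

$$\Delta(\mu)-\mathbb E\Delta(\hat\mu)\ge ck^{-8}\sqrt{M/n}\ge cn^{-1/4}(\log n)^{-26}.$$

It remains to turn the kernels into metrics. Split each point into $n$ copies of equal mass, and give distinct copies the squared distance $5/8+3K_i/8$. All nonzero distances lie in $[1/2,1]$, so this defines a metric.

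The distortion equals $\frac9{64}(K_0-K_1)^2$ unless the two source points or the two target points coincide. Under any coupling, this event has mass at most the sum of the squared atom masses of the marginals. That sum is $O(1/n)$ for the population and has mean $O(1/n)$ for the samples. Hence $\mathsf B_n=\frac9{64}(\Delta(\mu)-\mathbb E\Delta(\hat\mu))+O(1/n)$. $\square$

### A.7 Proof of Theorem 4

**Part 1.** By Theorem 1 and (P1), the $Z_n$ are uniformly integrable. Their means are at most $-\beta_m$ for $n\ge m^3$.

**Part 2.** Start with the regular pair from Theorem 2. Vary its density within the continuous functions on the ball, and vary the weights of its target. Sufficiently close pairs remain regular and satisfy $\sqrt n\,\mathsf B_n\ge\beta_m/2$.

A Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable on a dense set [2, Theorem 6.42]. Choose a nearby pair at which $\mathsf D^2$ is differentiable. Its directional derivative is odd, so the infimum over $\mathcal G$ equals the supremum in every direction.

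Thus all members of $\mathcal G$ agree on the supports up to additive constants, and the limit law is centered normal. The probability bound follows from (P1).

**Part 3.** Take the finitely supported pairs $\mu^{(j)}$ of Theorem 2, with increasing integer parameters $m_j$. Map the points of the $j$-th pair by $x\mapsto(\sqrt{1-\varepsilon_j},\sqrt{\varepsilon_j}\,x)$ into the $j$-th of a sequence of orthogonal subspaces, where $\varepsilon_j\le1/12$. Let $\mu$ be the mixture of these blocks, with weights $w_j=2^{-j}$.

Suppose a coupling puts mass $P_{ij}$ on the blocks $(i,j)$. Its off-diagonal parts contribute at most $\sum_{i\ne j}P_{ij}^2$ to $\iint\langle x,x'\rangle\langle y,y'\rangle$. Inner products within a block are at least $5/6$. Recoupling the off-diagonal mass within blocks therefore gains at least

$$\frac23\sum_jw_j(w_j-P_{jj})=\frac13\sum_{i\ne j}P_{ij}(w_i+w_j)\ge\sum_{i\ne j}P_{ij}^2.$$

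So a block-diagonal coupling is optimal, and $\mathsf D(\mu)^2=\sum_j4^{-j}\varepsilon_j^2\,\mathsf D(\mu^{(j)})^2$. This identity holds for any choice of the measures within the blocks.

Let $n_j'$ be the smaller of the two sample counts in block $j$. In each sample, keep the first $n_j'$ observations from that block and give them total weight $w_j$. Use the population block if $n_j'=0$. The expected change in total variation is at most $C\sum_j\sqrt{w_j/n}$. Hence

$$\mathsf B_n(\mu)\ge\sum_j4^{-j}\varepsilon_j^2\,\mathbb E\mathsf B_{n_j'}(\mu^{(j)})-C/\sqrt n,$$

where $\mathsf B_0=0$ and $|\mathsf B_{n'}|\le16$.

Set $\varepsilon_1=1/12$, $n_j=2^{j+1}m_j^3$ and $\varepsilon_{j+1}=1/n_j$. Take $n=n_j$. For each $i\le j$, we have $n_i'\ge m_j^3$ outside an event of probability $2e^{-m_j^3/4}$. Apart from these events, the terms with $i<j$ are nonnegative by Theorem 2. The terms with $i>j$ total $O(n_j^{-2})$. Therefore

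$$\mathsf B_{n_j}(\mu)\ge c\,4^{-j}\varepsilon_j^2\,2^{-j/6}\,n_j^{-1/3}(\log m_j)^{-20}-Ce^{-m_j^3/4}-Cn_j^{-1/2}.$$

Choose $m_j$ large enough, given $j$ and $\varepsilon_j$, that this exceeds $n_j^{-1/3}(\log n_j)^{-21}$. Then (P1) shows that $Z_{n_j}\to-\infty$ in probability. $\square$

## B Auxiliary results

**Lemma 2** (Regular approximation). *Fix $n$ and a pair $\mu$ on the unit balls whose target is supported on $N\ge3$ points. There are regular pairs with $N$ target atoms whose optimism is arbitrarily close to $\mathsf B_n(\mu)$.*

*Proof.* The distortion kernel is Lipschitz. Gluing couplings therefore shows that $\mathsf D^2$ is Lipschitz in the $1$-Wasserstein distances of the marginals. Coupling the samples shows the same for $\mathbb E\hat{\mathsf D}_n^2$.

Measures with continuous positive densities are dense in this metric. For fixed positive weights and $N\ge3$, each difference $\|y_i-\bar y\|^2-\|y_{i'}-\bar y\|^2$ with $i\ne i'$ is a nonzero polynomial in the atom positions, where $\bar y$ is the mean. An arbitrarily small displacement within the ball makes all these differences nonzero. $\square$

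**Lemma 3** (Cancellation along a tooth). *For the Euclidean comb, there are matrix-valued functions $\Omega_0,\Omega_1$ with $\|\Omega_i\|_F\le Ck$ such that $R(x,y)=\Omega_0(x)+\Omega_1(y)$ on all admissible pairs.*

*Proof.* At a switch, $R$ is a bounded affine function of $(a,b)$, so it splits as required.

On the comb, set $\Omega_1=0$ at the root of the spine. Across a link $x$ from $y$ to $y'$, increase $\Omega_1$ by $R(x,y')-R(x,y)$. Then $\Omega_0(x)=R(x,y)-\Omega_1(y)$ does not depend on the admissible partner $y$. The spine has depth $k/3$, so it contributes $O(k)$. It remains to bound the partial sums of $\xi_l(\eta_l-\eta_{l-1})^\intercal$ along a tooth, outside the last block.

For sequences $\phi,\psi$ bounded by one, write

$$[\phi,\psi]=\sum_l\tfrac12(\phi_l+\phi_{l-1})(\psi_l-\psi_{l-1}),$$

with the sum taken over an initial segment. The sum $[\phi,\psi]+[\psi,\phi]$ telescopes, so it is bounded by $2$.

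*Two label coordinates.* For Gray coordinates $s<t$, the coordinate $g_s$ flips an even number of times between consecutive flips of $g_t$. It therefore has the same value at every flip of $g_t$, and $[g_s,g_t]$ telescopes. Hence $[g_s,g_t]$ and $[g_t,g_s]$ are bounded. The cases of equal or constant coordinates are immediate. After normalization, these $k^2$ entries are $O(1/k)$.

*A label coordinate and a sign coordinate.* Let $\phi$ be bounded and $3$-periodic. The flips of $g_t$ occur along an arithmetic progression and alternate in direction. Any six consecutive flips therefore cancel in $\sum_l\phi_l(g_t(l)-g_t(l-1))$, so this sum is bounded. This bounds the row containing $a_l$. It also bounds $[\phi,g_t]$, and hence $[g_t,\phi]$, for $\phi=b$ and $\phi=1-|b|$. After normalization, these $O(k)$ entries are $O(k^{-1/2})$.

*The remaining entries.* The row $1-|a_l|$ vanishes on tooth links. The entry pairing $a_l$ with $1-|b_l|$ has the periodic increments $-1,0,1$.

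The partial sums along a tooth thus have Frobenius norm $O(1)$. $\square$

**Chaining facts.** We use the following properties of Talagrand's functional $\gamma_2$; see [16, Chapter 2] and [8, Chapter 3].

- A process indexed by $(T,d)$ that has sub-Gaussian increments and vanishes at one point has expected absolute supremum at most $C\gamma_2(T,d)$.
- Dudley's bound is $\gamma_2(T,d)\le C\int_0^\infty\sqrt{\log\mathcal N(T,d,\varepsilon)}\,d\varepsilon$.
- Up to a universal factor, $\gamma_2$ is subadditive over a product of two spaces with the sum metric. The same holds for Minkowski sums.
- The majorizing measure theorem gives $\gamma_2(T,\|\cdot\|_2)\le C\,\mathbb E\sup_{t\in T}\langle G,t\rangle$ for standard Gaussian $G$.
- The dual Sudakov inequality gives $\log\mathcal N(B,|\cdot|,\varepsilon)\le C(\mathbb E|G|/\varepsilon)^2$ for a Euclidean unit ball $B$ and any seminorm $|\cdot|$.
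- Chevet's inequality gives $\mathbb E\|TG\|_{\rm op}\le\|T\|_F+\sqrt N\|T\|_{\rm op}$ when the standard Gaussian matrix $G$ has at most $N$ columns.
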